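# The Exact Value of an Imperfect Generator for Learning from Few Real Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained generators are used to compensate for scarce real data, although their distribution is never the real one. We determine exactly how much such a generator helps in learning a robust predictor. Let the generator be any 1-Lipschitz map of a $d$-dimensional Gaussian seed, and let the real inputs follow any distribution within KL divergence $D$ of it. *With between $d^k$ and $d^{k+1}$ real samples, the minimax excess error relative to 1-Lipschitz predictors converges to $m(D)/\sqrt{k+1}$*, for an explicit function $m(D)\sim\sqrt{2D}$. Optimal fine-tuning leaves the generator with a worst-case Wasserstein error converging to $\sqrt{2D/(k+1)}$. Without access to the generator, the excess error stays at $m(D)$ until about $d^{d/2}$ samples have been seen. The proofs rest on a higher-order Gaussian concentration inequality: up to any fixed tolerance, every 1-Lipschitz function is a function of boundedly many degree-$k$ polynomials, plus a remainder dominated by a Gaussian of variance $1/(k+1)$.

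## 1. Introduction

Real labeled examples are expensive, while a pretrained generator can be queried at will. Few-shot methods such as DataDream (Kim et al., 2024) exploit this, and they succeed even though synthetic and real images are often easy to tell apart.

This paper studies the following question: *what is the smallest test error achievable from $n$ real samples and a generator of a given quality?*

Nguyen et al. (2025) asked what makes synthetic data good, how to generate it, how to train with it, and how generator quality affects generalization. Their bounds identify two ingredients: a small distribution gap and a locally robust predictor. The bounds use a partition into $K$ cells and pay $\sqrt{K/n}$. Making every Lipschitz predictor nearly constant on cells requires $K$ exponential in the dimension. It therefore remained open whether the two ingredients lower the number of real samples needed, and by how much.

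We resolve this for Lipschitz generators with Gaussian seeds, in the high-dimensional limit. Our contributions are as follows:

- *Theory of prediction:* We find the minimax learning curve, including its constant, at every level of generator quality. A generator reduces the real sample size from superexponential to polynomial, even when its total variation error is close to one.
- *Theory of generation:* We find the exact minimax error of fine-tuning. In particular, distributions within $D$ nats of the standard Gaussian can be learned to Wasserstein error $\varepsilon$ from $O(d^{\lfloor 2D/\varepsilon^2\rfloor})$ samples, with no smoothness assumption.
- *Inequalities:* We prove sharp order-$k$ versions of Gaussian concentration and of the Gaussian transport-entropy inequality. The classical inequalities are the case $k=0$.
- *Methodology:* We give a prototype-based learner that attains the optimal curve without knowing the quality of the generator.

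*Organization:* Section 2 reviews earlier work. Section 3 states the results, and Section 4 describes the learner. All proofs are in the appendix.

## 2. Related Works

### 2.1 Generative Data Augmentation

Existing guarantees measure the distribution gap by total variation (Zheng et al., 2023), a model-based discrepancy (Nguyen et al., 2025), or Wasserstein distance (Abeykoon et al., 2026). Odunlami et al. (2026) study the role of coverage, and Hanneke and Kpotufe (2024) give minimax transfer rates in terms of moduli relating source and target risks. Here we compute how much of the gap real samples can remove, for a class that cannot be learned from those samples alone.

Knowledge of the input distribution is known to save labels in some problems (Niyogi, 2013; Golovnev et al., 2019). Learning from a distribution-dependent cover goes back to Benedek and Itai (1991). Our cover has to work simultaneously for every distribution in a KL ball.

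### 2.2 Lipschitz Functions and Gaussian Polynomials

The closest statistical result is due to Bizeul and Klartag (2025). For Gaussian and certain log-concave inputs, they determine the squared error of Lipschitz regression up to constants, as $\log d/\log n$. Lange et al. (2026) give proper agnostic learners for Gaussian inputs. Staircase learning curves are familiar from kernel regression (Ghorbani et al., 2021).

These works rely on polynomial approximation, which leaves a residual of variance at most $1/(k+1)$ at degree $k$. A variance bound gives no control over a KL ball, because the real distribution may concentrate where the residual is large. We need to control its tails. For Wasserstein estimation, the known smoothness-based minimax rates deteriorate exponentially with dimension (Niles-Weed and Berthet, 2022). To our knowledge, neither the exponents nor the constants below were known for any $D>0$.

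Our proof uses the principle that Gaussian polynomials decompose into nearly independent, nearly Gaussian pieces. It is due, in different forms, to Kane (2012), De and Servedio (2014), and Herry et al. (2024), and is related to the normality criterion of Nualart and Ortiz-Latorre (2008). Lemma A.2 recasts this principle in a limit space, in the spirit of Elek and Szegedy (2012). The new step is Lemma A.3, which shows that a 1-Lipschitz function is $m^{-1/2}$-Lipschitz in the pieces of degree $m$.

## 3. The Theoretical Benefits of an Imperfect Generator

### 3.1 Preliminaries

*Notations:* $\gamma_d$ is the standard Gaussian measure on $\mathbb R^d$, and $\xi\sim\gamma_1$. We write $|\cdot|$ for the Euclidean norm, $W_1$ for the 1-Wasserstein distance, and $a\ll b$ for $a/b\to0$. Given an integer $k\ge0$, we put $\sigma=(k+1)^{-1/2}$.

*Problem setting:* Let $(\mathcal X,\rho)$ be a complete separable metric space. A generator is a 1-Lipschitz map $\mathcal G:\mathbb R^d\to\mathcal X$, and $P_g$ is the image of $\gamma_d$ under it. The real distribution $P_0$ is any law of $(X,Y)\in\mathcal X\times\mathbb R$ with $\mathbb E|Y|<\infty$ whose input marginal satisfies
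$$\mathrm{KL}(P_0^X\,\|\,P_g)\le D .$$
The test error of $h$ is $F(P_0,h)=\mathbb E|h(X)-Y|$. The benchmark $\mathcal H$ consists of all 1-Lipschitz $f:\mathcal X\to\mathbb R$ with $|\mathbb E_{P_g}f|\le1$.

A learner receives $n$ i.i.d. real samples and, independently, $g$ i.i.d. unlabeled samples from $P_g$. It may output any predictor $\hat h$. The minimax excess error is
$$R_d(n,g,D)=\sup_{\mathcal X}\ \inf_{\hat h}\ \sup_{\mathcal G,P_0}\Big[\mathbb E F(P_0,\hat h)-\inf_{f\in\mathcal H}F(P_0,f)\Big].$$

**Definition 3.1 (Price of the gap).**
$$m(D)=\sup_{\mathrm{KL}(\nu\|\gamma_1)\le D}\int|t|\,d\nu(t)=\inf_{\lambda>0}\frac{D+\ln\mathbb E e^{\lambda|\xi|}}{\lambda}.$$

The two expressions agree by Appendix A.5. We have $m(0)=\sqrt{2/\pi}$ and $\sqrt{2D}\le m(D)\le\sqrt{2D+2\ln2}$.

**Definition 3.2 (Degree-$k$ networks).** The class $\mathcal U_{k,M}$ consists of the functions $\varphi(p_1,\dots,p_M)$ on $\mathbb R^d$. Each $p_i$ is a polynomial of degree at most $k$ with $\|p_i\|_{L^2(\gamma_d)}\le1$, and $\varphi:\mathbb R^M\to[-M,M]$ is $M$-Lipschitz.

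### 3.2 Main Theorem

**Theorem 3.3.** *Fix $D\ge0$, an integer $k\ge0$, and $c\in(0,1/2)$. Let $d\to\infty$.*

*(a) If $d^k\ll n\ll d^{k+1}$ and $g\ge d^{(1/2+c)d}$, then*
$$R_d(n,g,D)\to\frac{m(D)}{\sqrt{k+1}}.$$
*The same limit holds if the learner is given $\mathcal G$ instead of synthetic samples.*

*(b) If $n\to\infty$ and $n+g\le d^{(1/2-c)d}$, then $R_d(n,g,D)\to m(D)$.*

The theorem has several implications.

1. *An imperfect generator removes the curse of dimensionality.* For fixed $D$, any fixed accuracy is reached with polynomially many real samples. With real samples alone, any accuracy below $m(D)$ needs $d^{(1/2-o(1))d}$ of them.

2. *Generator quality enters through one multiplicative factor.* The gap creates no error floor, and its price grows only as $\sqrt{2D}$.

3. *Real data helps in steps.* The limiting error is constant between consecutive integer powers of $d$.

4. *A generator can be worth far more than a dataset drawn from it.* In the worst case, i.i.d. synthetic samples begin to help at $g=d^{(1/2+o(1))d}$. The lower bound in (b) holds even if they carry correct labels. Given an invertible generator, the learner needs no synthetic samples, since it can fit a degree-$k$ network to the seeds of the real inputs.

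**Remark 3.1 (Tightness and scope).** The lower bound in (a) already holds for $\mathcal X=\mathbb R^d$ and the identity generator. The one in (b) uses an infinite-dimensional normed space. The upper bounds hold, with the same proofs, for any loss that is 1-Lipschitz in the prediction, including the hinge and ramp losses. Other Lipschitz constants follow by rescaling.

### 3.3 Fine-Tuning the Generator

Now the learner knows $\mathcal G$, sees $n$ samples from $P$, and outputs a distribution $\hat P$. Define
$$T_d(n,D)=\sup_{\mathcal X,\mathcal G}\ \inf_{\hat P}\ \sup_{\mathrm{KL}(P\|P_g)\le D}\mathbb E\,W_1(\hat P,P).$$
Keeping $\hat P=P_g$ gives error at most $\sqrt{2D}$ (Talagrand, 1996).

**Theorem 3.4.** *Fix $D\ge0$ and $k\ge0$. If $d^k\ll n\ll d^{k+1}$, then*
$$T_d(n,D)\to\sqrt{\frac{2D}{k+1}}.$$

**Corollary 3.5.** *Fix $D$ and $\varepsilon$, and give the learner $\mathcal G$. Put $\kappa=m(D)^2/\varepsilon^2$ for prediction and $\kappa=2D/\varepsilon^2$ for fine-tuning. If $\kappa>1$ is not an integer, the number of real samples needed for error $\varepsilon$ is $\Theta(d^{\lfloor\kappa\rfloor})$.*

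### 3.4 Higher-Order Gaussian Inequalities

The upper bounds come from the next two theorems, in which $M$ does not depend on the dimension.

**Theorem 3.6 (Concentration of order $k$).** *For every $k\ge0$ and $\delta>0$ there is $M$ with the following property. For every $d$ and every 1-Lipschitz $f:\mathbb R^d\to\mathbb R$ with Gaussian mean zero, some $u\in\mathcal U_{k,M}$ satisfies*
$$\int\psi(f-u)\,d\gamma_d\le\mathbb E\,\psi\Big(\frac{\xi}{\sqrt{k+1}}\Big)+\delta\qquad\text{for all convex 1-Lipschitz }\psi .$$

The constant $(k+1)^{-1/2}$ is optimal, since a smaller one would contradict the lower bound in Theorem 3.3(a). The outer function $\varphi$ is also needed. For $k=1$, subtracting any affine function from $|z_1|$ leaves a Gaussian tail of variance at least one.

Write $\mathcal P_D=\{\mu:\mathrm{KL}(\mu\|\gamma_d)\le D\}$ and $\|\mu-\mu'\|_{k,M}=\sup_{u\in\mathcal U_{k,M}}|\int u\,d(\mu-\mu')|$.

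**Theorem 3.7 (Transport of order $k$).** *For every $k,D$ and $\delta>0$ there is $M$ with the following property. For every $d$ and $\mu^0\in\mathcal P_D$ there is a probability measure $\nu$ such that*
$$W_1(\mu,\nu)\le\sqrt{\frac{2D}{k+1}}+\delta\qquad\text{for all }\mu\in\mathcal P_D\text{ with }\|\mu-\mu^0\|_{k,M}\le\frac1M .$$
*If $\mu^0=\gamma_d$, one can take $\nu=\gamma_d$.*

The last sentence gives a criterion for a good generator. If no degree-$k$ network of size $M$ distinguishes real seeds from Gaussian ones, then $D$ nats of error act on Lipschitz statistics like $D/(k+1)$ nats.

## 4. Algorithmic Design

### 4.1 Controlling the Residual

For a function $e$ and a distribution $Q$, define the *defect*
$$\Delta_Q(e)=\sup_{s\ge0}\big[\mathbb E_Q(|e|-s)_+-\mathbb E(\sigma|\xi|-s)_+\big].$$
It measures how far the tails of $e$ exceed those of $\sigma\xi$. If a bounded residual has a sufficiently small defect under $P_g$, its mean absolute value is at most about $\sigma m(D)$ under every admissible real distribution.

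The learner therefore uses synthetic data to build a short list that approximates every robust predictor with small defect. It uses the real labels only to choose from that list.

### 4.2 Algorithmic Details

**Algorithm 1.** *Input:* real and synthetic samples, $k$, a level $B\ge1$, and a number $K<g$. Put $\delta=e^{-B^2}$.

1. **Partition.** Take the first $K$ synthetic samples as prototypes $x_1,\dots,x_K$. Let $\pi(x)$ be the index of the prototype nearest to $x$, breaking ties by index.
2. **Cell weights.** Let $\hat q$ be the empirical law of $\pi$ on the remaining synthetic samples.
3. **Candidates.** Find a smallest set $\mathcal A\subset(\delta\mathbb Z\cap[-B,B])^K$ such that, for every 1-Lipschitz labeling $f$ of the prototypes with values in $[-B,B]$, some $a\in\mathcal A$ has $\Delta_{\hat q}(f-a)\le5\delta$.
4. **Training.** Output the predictor $a\circ\pi$, with $a\in\mathcal A$, that has the least loss on the real samples.

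The full grid is feasible in step 3, so $\mathcal A$ exists. Although $K$ will be superexponential, we show that $\ln|\mathcal A|=O(d^k)$ with high probability. The estimation error is thus of order $\sqrt{d^k/n}$ instead of $\sqrt{K/n}$. The algorithm does not use $D$.

## 5. Conclusion

We found the limiting minimax errors of prediction and fine-tuning with an imperfect generator. Both are a price for the distribution gap divided by $\sqrt{k+1}$.

The limits are taken with $D$ and $k$ fixed. Our compactness argument gives no explicit value of $M$, and Algorithm 1 is not computationally efficient. Explicit bounds, growing $D$, and the best error achievable in polynomial time remain open.

## Impact Statement

This work is theoretical. Its guarantees depend on bounds for the KL divergence and the Lipschitz constants, which may be hard to verify for a deployed generator.

## A. Proofs

Sections A.1 and A.2 use Theorems 3.6 and 3.7, which are proved independently in A.3 and A.4. Auxiliary bounds are in A.5. We repeatedly use the Donsker–Varadhan inequality
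$$\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^{\phi}.\tag{1}$$

### A.1 Proof of Theorem 3.3

#### Upper bound in (a)

Fix $B$ and $\delta=e^{-B^2}$. Let $\mathcal F_B$ be the set of 1-Lipschitz functions $\mathcal X\to[-B,B]$. We use four immediate properties of the defect:

- It is monotone in $|e|$.
- It does not increase under conditional expectation.
- Replacing $e$ by $e'$ changes it by at most $\mathbb E_Q|e-e'|$.
- Replacing $Q$ by $Q'$ changes it by at most $\|e\|_\infty\|Q-Q'\|_1$.

*Step 1: a list on the seed space.* For $f\in\mathcal F_B$, apply Theorem 3.6 to $f\circ\mathcal G$ minus its mean. Approximate the network within $\delta/2$ in $L^1(\gamma_d)$ using Lemma A.6. Add back the mean rounded within $\delta/2$, and clip to $[-B,B]$. This gives a list of $N\le\exp(C_{k,B}d^k)$ functions such that each $f\in\mathcal F_B$ has a member $u$ with
$$\Delta_{\gamma_d}(f\circ\mathcal G-u)\le2\delta.\tag{2}$$

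*Step 2: the partition.* Take $K=\lfloor d^{(1+c)d/2}\rfloor$, and let $q$ be the law of $\pi$ under $P_g$. Split the seed ball of radius $2\sqrt d$ into $J\le(C\sqrt d/\delta)^d$ sets of diameter at most $\delta/2$. The ball has mass $1-o(1)$. The sets containing no prototype seed have expected total mass at most $J/K\to0$. Also $\mathbb E\|q-\hat q\|_1\le\sqrt{K/(g-K)}\to0$. Hence, with probability $1-o(1)$ uniformly in $\mathcal X$ and $\mathcal G$,
$$\mathbb E_{P_g}\min\{\rho(X,x_{\pi(X)}),2B\}\le\delta,\qquad 2B\|q-\hat q\|_1\le\delta.\tag{3}$$

*Step 3: the candidates.* Assume (3). Every labeling in step 3 of the algorithm extends to some $f\in\mathcal F_B$, by McShane's extension theorem. In (2), make the following changes in order:

- replace $f(x)$ by $f(x_{\pi(x)})$, at cost $\delta$;
- average $u$ over the seeds of each cell, at no cost;
- replace $q$ by $\hat q$, at cost $\delta$;
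- round to the grid, at cost $\delta$.

The resulting vectors form a feasible set, so $|\mathcal A|\le N$. Conversely, (3) shows that each $f\in\mathcal F_B$ has a candidate $h=a\circ\pi$ with
$$\Delta_{P_g}(f-h)\le7\delta.\tag{4}$$
A learner given $\mathcal G$ uses the candidates $h(x)=\mathbb E[u(Z)\mid\mathcal G(Z)=x]$, where $Z\sim\gamma_d$. For these, (4) follows directly from (2).

*Step 4: the real distribution.* For $t\ge0$,
$$e^{\lambda t}=1+\lambda t+\int_0^\infty\lambda^2e^{\lambda s}(t-s)_+\,ds.$$
Since $|f-h|\le2B$, this identity, (4) and (1) give, for every $\lambda>0$,
$$\mathbb E_{P_0}|f-h|\le\frac1\lambda\Big[D+\ln\big(\mathbb Ee^{\lambda\sigma|\xi|}+7\delta\lambda e^{2\lambda B}\big)\Big].\tag{5}$$
By Lemma A.5, every $f\in\mathcal H$ has $\mathbb E_{P_0}f^2\le8D+6$. Clipping it to $[-B,B]$ therefore costs at most $(8D+6)/B$.

The variables $|h(X)-Y|-|Y|$ lie in $[-B,B]$. Choosing among the candidates thus costs at most $2B\sqrt{2\ln(2N)/n}=o(1)$ in expectation. When (3) fails, the excess error is at most $B+\sqrt{8D+6}$.

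Let $B\to\infty$ slowly enough that the estimation and failure terms still vanish. This choice does not depend on $D$. The right side of (5) tends to $(D+\ln\mathbb Ee^{\lambda\sigma|\xi|})/\lambda$, whose infimum over $\lambda$ is $\sigma m(D)$.

#### Lower bound in (a)

Let $\tau$ be clipping to $[-A,A]$. Call $w:\mathbb R\to\mathbb R$ a *weight* if it is Lipschitz, bounded above and away from zero, satisfies $\mathbb Ew(\xi)=1$, and either $w\equiv1$ or $\mathbb E[w\ln w](\xi)<D$.

Take $w\propto e^{\lambda|\tau|}$, with $\lambda$ just below the value $\lambda_D$ of A.5 and $A$ large. For $D=0$, take $w\equiv1$. These are even weights with $\mathbb E[w|\tau|](\xi)$ arbitrarily close to $m(D)$.

Put $r=k+1$, $b=\lfloor d/r\rfloor$ and $N=b^r$, so that $n\ll N$. Split the first $rb$ coordinates of $z$ into blocks $z^1,\dots,z^r$. Draw $\theta\sim\mathcal N(0,I_N/N)$ and set
$$p_\theta(z)=\langle\theta,z^1\otimes\dots\otimes z^r\rangle .$$
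Then $\|p_\theta-p_{\theta'}\|_{L^2(\gamma_d)}=|\theta-\theta'|$.

**Lemma A.1.** *As $d\to\infty$, in probability over $\theta$:*

*(i) $\int\phi(p_\theta)\,d\gamma_d\to\mathbb E\phi(\xi)$ for each bounded Lipschitz $\phi$.*

*(ii) $\int|f_\theta-\sigma\tau(p_\theta)|\,d\gamma_d\to0$ for some 1-Lipschitz functions $f_\theta$ bounded by $A$.*

*Proof.* (i) Given $z$, the variable $p_\theta(z)$ is centered Gaussian with variance $\prod_i(|z^i|^2/b)$, which tends to 1 in probability. So the mean of the integral converges. The integral is Lipschitz in $\theta$, so its variance is $O(1/N)$.

(ii) Expand
$$p_\theta(z+v)-p_\theta(z)=\sum_{\emptyset\ne J\subset[r]}\Big\langle T_J,\bigotimes_{i\in J}v^i\Big\rangle .$$
Given $z$, the entries of $T_J$ are i.i.d. Gaussian with variance $b^{-|J|}\prod_{i\notin J}(|z^i|^2/b)$. If $|J|=1$, then $|T_J|\to1$ in probability. If $|J|\ge2$, view $T_J$ as a $b\times b^{|J|-1}$ matrix. A standard Gaussian $s\times t$ matrix has expected operator norm at most $\sqrt s+\sqrt t$, so the norm of $T_J$ is $O_P(b^{-1/2})$.

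Hence there is $\eta_d\to0$ such that, with probability $1-o(1)$ over $(\theta,z)$,
$$|\tau(p_\theta(z+v))-\tau(p_\theta(z))|\le(\sqrt r+\eta_d)|v|\quad\text{for all }|v|\le2A.$$
For $|v|>2A$ this inequality is automatic. Restrict $\tau(p_\theta)/(\sqrt r+\eta_d)$ to the set of such $z$, extend it by McShane's theorem, and clip. ∎

Let $\mathcal G$ be the identity, so synthetic samples are independent of $\theta$. Define
$$X\sim\mu_\theta\propto w(p_\theta)\gamma_d,\qquad Y=\sigma\tau(p_\theta(X))+\eta\xi',$$
where $\eta>0$ is fixed and $\xi'$ is independent standard noise. The density of $\mu_\theta$ is bounded. It is also Lipschitz as a map from $\theta$ to $L^2(\gamma_d)$, with constants independent of $d$. By Lemma A.1, with probability $1-o(1)$ we have $\mu_\theta\in\mathcal P_D$ and $f_\theta\in\mathcal H$.

The law of $(X,Y)$ has bounded KL divergence from $\gamma_d\otimes\mathcal N(0,\eta^2)$. Any output $\hat a$ of the learner therefore has $I(\theta;\hat a)=O(n)=o(N)$.

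Suppose $L(\theta,a)$ is bounded and $C$-Lipschitz in $\theta$ for every $a$. Then $L(\cdot,a)$ is subgaussian with variance parameter $C^2/N$. As in Xu and Raginsky (2017), applying (1) to the posterior given $\hat a$ shows that
$$\mathbb EL(\theta,\hat a)\ge\inf_a\mathbb EL(\theta,a)-C\sqrt{2I(\theta;\hat a)/N}.$$
By symmetry of the prior,
$$\mathbb EL(\theta,\hat a)\ge\inf_a\tfrac12\mathbb E\big[L(\theta,a)+L(-\theta,a)\big]-o(1).\tag{6}$$

Use $L(\theta,h)=\int|\sigma\tau(p_\theta)-\tau(h)|\,d\mu_\theta$. By Jensen's inequality, $F(P_0,h)\ge L(\theta,h)$, while $F(P_0,f_\theta)\le\eta+o_P(1)$. For even $w$ we have $\mu_{-\theta}=\mu_\theta$, so
$$\tfrac12\big[L(\theta,h)+L(-\theta,h)\big]\ge\sigma\int|\tau(p_\theta)|\,d\mu_\theta\to\sigma\,\mathbb E[w|\tau|](\xi).$$
Since $L$ is bounded, discarding inadmissible $\theta$ costs $o(1)$. Thus $\liminf R_d\ge\sigma\mathbb E[w|\tau|](\xi)-\eta$, which can be made arbitrarily close to $\sigma m(D)$.

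#### Part (b)

By Lemma A.5, each $f\in\mathcal H$ is within $m(D)$ in $L^1(P_0)$ of the constant $\mathbb E_{P_g}f\in[-1,1]$. Minimizing the empirical loss over such constants gives the upper bound.

For the lower bound, fix $A$, an even weight $w$, and $\eta>0$. Write a seed as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $\Lambda$ be a maximal 1-separated subset of $\mathbb R^{d-1}$, and draw independent uniform signs $(s_a)_{a\in\Lambda}$. Set
$$v(y)=\big(s_a\min\{1,(1+\eta-\eta|y-a|)_+\}\big)_{a\in\Lambda}\in c_0(\Lambda).$$
Then $\|v(y)\|_\infty=1$, the map $v$ is $\eta$-Lipschitz, and $v(y)$ involves only signs within distance $1+1/\eta$ of $y$.

Give $\mathcal X=c_0(\Lambda)\times\mathbb R^{d-1}$ the norm $(\|\cdot\|_\infty^2+|\cdot|^2)^{1/2}$, and let $\mathcal G(t,y)=(\tau(t)v(y),y)$. With $\ell=1+A\eta$, the triangle inequality gives
$$\|\mathcal G(t,y)-\mathcal G(t',y')\|\le\ell\,|(t,y)-(t',y')|,\qquad|\tau(t)-\tau(t')|\le\ell\,\|\mathcal G(t,y)-\mathcal G(t',y')\|.$$
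In the metric $\rho=\|\cdot\|/\ell$, the generator is 1-Lipschitz. The rule $f(\mathcal G(t,y))=\tau(t)/\ell^2$ extends to a member of $\mathcal H$. Draw real seeds from $w(t)\gamma_d$ and set $Y=f(X)$. The KL constraint holds by data processing.

Call a test seed *isolated* if its $y$ is farther than $2+2/\eta$ from the $y$-components of all $n+g$ training seeds. By the volume of a Euclidean ball, this fails with probability at most $(n+g)(C_\eta/\sqrt d)^{d-1}\to0$.

For an isolated seed, negate $t$ and all signs within $1+1/\eta$ of $y$. This preserves the joint law, the training data and the test input, but negates $Y$. Every learner therefore has average error at least $\mathbb E[w|\tau|](\xi)/\ell^2-o(1)$, while $f$ has error zero. Let $\eta\to0$ and optimize $A$ and $w$. ∎

### A.2 Proofs of Theorem 3.4 and Corollary 3.5

*Upper bound.* Given a real input $x$, draw a seed from the law of $Z\sim\gamma_d$ conditioned on $\mathcal G(Z)=x$. The resulting seed law $\mu$ has density $(dP/dP_g)\circ\mathcal G$, so $\mu\in\mathcal P_D$, and its image is $P$. Since $\mathcal G$ does not increase $W_1$, it suffices to estimate $\mu$.

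Take $M$ from Theorem 3.7 and the net of Lemma A.6 with accuracy $1/(4M)$. Compute the empirical means of the net functions. Round them within $1/(8M)$ to a finite grid, which makes all later choices measurable. Since $n\gg d^k$, all rounded means are within $1/(4M)$ of the true means with probability $1-o(1)$.

Choose $\mu^0\in\mathcal P_D$ whose means are within $1/(4M)$ of the rounded means, or $\mu^0=\gamma_d$ if there is none. Output the corresponding $\nu$. With probability $1-o(1)$ we have $\|\mu-\mu^0\|_{k,M}\le1/M$, and so $W_1(\mu,\nu)\le\sigma\sqrt{2D}+\delta$. Otherwise, Lemma A.5 and the triangle inequality give $W_1(\mu,\nu)\le3\sqrt{2D}+\delta$. Let $\delta\to0$.

*Lower bound.* Assume $D>0$. Use $\mu_\theta$ from A.1 with $w\propto e^{\lambda\tau}$, where $\lambda$ is just below $\sqrt{2D}$ and $A$ is large. This is a weight with $\mathbb E[w\tau](\xi)$ arbitrarily close to $\sqrt{2D}$.

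Take $L(\theta,\hat P)=\min\{W_1(\mu_\theta,\hat P),2\sqrt{2D}\}$. A 1-Lipschitz function has Gaussian variance at most one, so $W_1$ is at most the $L^2(\gamma_d)$ distance between densities. Thus $L$ is Lipschitz in $\theta$. By Lemma A.1,
$$W_1(\mu_\theta,\mu_{-\theta})\ge\int f_\theta\,d(\mu_\theta-\mu_{-\theta})=2\sigma\,\mathbb E[w\tau](\xi)+o_P(1).$$
The triangle inequality and (6) give $\liminf T_d\ge\sigma\mathbb E[w\tau](\xi)$. ∎

*Corollary 3.5.* With $k=\lfloor\kappa\rfloor$, the accuracy $\varepsilon$ lies strictly between the limits for $k$ and $k-1$. Minimax errors are nonincreasing in $n$. Hence, along any subsequence of dimensions, $n\gg d^k$ suffices and $n\ll d^k$ does not. ∎

### A.3 Proof of Theorem 3.6

#### The limit space

Fix dimensions $d_j$ and a nonprincipal ultrafilter on $\mathbb N$. In A.3 and A.4, limits in $j$ are taken along this ultrafilter.

Consider all sequences $X=(X_j)$ of Borel functions on $(\mathbb R^{d_j},\gamma_{d_j})$ with tight laws. The joint laws of finitely many such sequences have a weak limit, and these limits are consistent. Kolmogorov's extension theorem gives one probability space carrying a limit variable, again denoted $X$, for every sequence.

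Continuous identities among finitely many sequences pass to the limit almost surely. We have $\mathbb EX=\lim\mathbb EX_j$ under uniform integrability, and $\mathbb EX\le\lim\mathbb EX_j$ if the $X_j$ have a common lower bound.

For a symmetric $m$-tensor $T$, let $I_m(T)$ be the corresponding element of the $m$-th Wiener chaos. We use the following standard facts (Nourdin and Peccati, 2012, Chapter 2).

- Different chaoses are orthogonal, and $\mathbb E[I_m(T)I_m(S)]=m!\langle T,S\rangle$.
- An $L^2$-bounded sequence of polynomials of bounded degree is bounded in every $L^p$ with $p<\infty$.
- $(z\cdot\nabla-\operatorname{div}\nabla)I_m(T)=mI_m(T)$.
- Writing $\tilde\otimes_a$ for symmetrized contraction over $a$ indices, the product formula gives

$$\mathbb E[I_m(T)I_a(U)I_{m-a}(V)]=m!\langle T,U\otimes V\rangle,\tag{7}$$
$$\langle\nabla I_m(T),\nabla I_l(S)\rangle=\sum_{a=1}^{\min(m,l)}a\,a!\binom ma\binom la I_{m+l-2a}(T\tilde\otimes_aS).\tag{8}$$

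Let $C_m$ be the space of limits of $L^2$-bounded sequences in the $m$-th chaos. It is isometric to an ultraproduct of Hilbert spaces, and is therefore closed in $L^2$. The spaces $C_m$ are mutually orthogonal. Define
$$H_m=\{X\in C_m:\ \mathbb E[XUV]=0\text{ for all }U\in C_a,\ V\in C_{m-a},\ 1\le a<m\}.$$
Let $\mathcal Z_k$ be the sigma-algebra generated by $C_1,\dots,C_k$, with $\mathcal Z_0$ trivial.

**Lemma A.2.** *(i) Let $\zeta^1,\dots,\zeta^M$ be orthonormal, with $\zeta^i\in H_{m_i}$. Then $\langle\nabla\zeta^i_j,\nabla\zeta^l_j\rangle\to m_i\mathbf 1_{i=l}$ in $L^2$, and the $\zeta^i$ are independent standard Gaussians.*

*(ii) Up to null sets, $\mathcal Z_k$ is generated by $H_1,\dots,H_k$.*

*Proof.* (i) Let $X\in H_m$ with $X_j=I_m(T_j)$, and let $1\le a<m$. Write $\|T_j\|_{(a)}$ for the operator norm of $T_j$ as a map from $a$-tensors to $(m-a)$-tensors. Since $T_j$ is symmetric, this norm equals $\langle T_j,U_j\otimes V_j\rangle$ for some symmetric unit tensors $U_j,V_j$. By (7) and the definition of $H_m$, we get $\|T_j\|_{(a)}\to0$.

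Let $Y_j=I_l(S_j)$ be bounded in $L^2$, with $l\le m$. Since $|T_j\tilde\otimes_aS_j|\le\|T_j\|_{(a)}|S_j|$, every term of (8) with $a<m$ tends to zero. The only other possible term has $a=m=l$, and equals $m\,\mathbb E[X_jY_j]$. This proves the gradient statement.

For smooth bounded $\phi$ with bounded gradient, Gaussian integration by parts gives
$$\mathbb E[\zeta^i_j\phi(\zeta_j)]=\frac1{m_i}\sum_l\mathbb E\big[\partial_l\phi(\zeta_j)\langle\nabla\zeta^i_j,\nabla\zeta^l_j\rangle\big].$$
In the limit, $\mathbb E[\zeta^i\phi(\zeta)]=\mathbb E\,\partial_i\phi(\zeta)$. The characteristic function $\chi$ of $\zeta$ therefore satisfies $\nabla\chi(s)=-s\chi(s)$, so $\zeta\sim\gamma_M$.

(ii) The orthogonal complement of $H_m$ in $C_m$ is the closed span of the $C_m$-components of the products $UV$. Each such component equals $UV$ minus an element of $\mathbb R+C_1+\dots+C_{m-1}$. It is therefore $\mathcal Z_{m-1}$-measurable. The claim follows by induction on $m$. ∎

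**Lemma A.3.** *Let $f_j$ be 1-Lipschitz with mean zero, and put $E=f-\mathbb E[f\mid\mathcal Z_k]$. Then $\mathbb E\psi(E)\le\mathbb E\psi(\sigma\xi)$ for every convex Lipschitz $\psi$. In particular, $\mathbb Ee^{\lambda E}\le e^{\lambda^2\sigma^2/2}$.*

*Proof.* The degree-$m$ Hermite truncation of $f_j$ has squared $L^2$ error at most $\mathbb E|\nabla f_j|^2/(m+1)\le1/(m+1)$. So $f$ lies in the closed span of the spaces $C_m$.

By Lemma A.2(ii) and Gram–Schmidt, $f$ is measurable with respect to a countable orthonormal family $\zeta^i\in H_{m_i}$. Write $\zeta=(\zeta^1,\dots,\zeta^M)$ and $\mathbb E[f\mid\zeta]=\phi_M(\zeta)$. These conditional expectations converge to $f$ in $L^2$ as the family is exhausted.

Let $\beta:\mathbb R^M\to\mathbb R^M$ be smooth and compactly supported. Lift it to the vector field
$$V_j=\sum_i\frac{\beta_i(\zeta_j)}{m_i}\nabla\zeta_j^i\quad\text{on }\mathbb R^{d_j}.$$
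Integration by parts and $|\nabla f_j|\le1$ give
$$\mathbb E\big[f_j\,(z\cdot V_j-\operatorname{div}V_j)\big]=\mathbb E\langle\nabla f_j,V_j\rangle\le\mathbb E|V_j|.$$
With $\Gamma_j^{il}=\langle\nabla\zeta^i_j,\nabla\zeta^l_j\rangle$, we have
$$z\cdot V_j-\operatorname{div}V_j=\sum_i\beta_i(\zeta_j)\zeta^i_j-\sum_{i,l}\partial_l\beta_i(\zeta_j)\frac{\Gamma^{il}_j}{m_i},\qquad|V_j|^2=\sum_{i,l}\frac{\beta_i(\zeta_j)\beta_l(\zeta_j)}{m_im_l}\Gamma^{il}_j .$$
All these quantities are bounded in every $L^p$. Passing to the limit by Lemma A.2(i),
$$\int\phi_M\sum_i(y_i\beta_i-\partial_i\beta_i)\,d\gamma_M(y)\le\int\Big(\sum_i\frac{\beta_i^2}{m_i}\Big)^{1/2}d\gamma_M .$$
The left side is the distributional gradient of $\phi_M$, tested against $\beta$ times the Gaussian density. By $L^1$–$L^\infty$ duality, $\phi_M$ has a weak gradient satisfying
$$\sum_im_i(\partial_i\phi_M)^2\le1\quad\text{almost everywhere}.$$
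Thus $\phi_M$ has a Lipschitz version, and this version is $\sigma$-Lipschitz jointly in the coordinates with $m_i\ge k+1$.

By Lemma A.2, those coordinates form a standard Gaussian vector independent of $\mathcal Z_k$. The other coordinates are $\mathcal Z_k$-measurable. Applying Lemma A.4 conditionally on $\mathcal Z_k$ gives
$$\mathbb E\,\psi\big(\phi_M(\zeta)-\mathbb E[\phi_M(\zeta)\mid\mathcal Z_k]\big)\le\mathbb E\psi(\sigma\xi).$$
Let $M\to\infty$. The exponential bound follows because $e^{\lambda t}$ is an increasing limit of nonnegative convex Lipschitz functions. ∎

#### Return to finite dimension

Call $u$ a *limit network* if $u_j\in\mathcal U_{k,M}$ for some $M$ independent of $j$.

By martingale convergence, every integrable $\mathcal Z_k$-measurable variable is approximated in $L^1$ by functions of finitely many elements of $C_1,\dots,C_k$. These functions can be taken bounded and Lipschitz. After rescaling their inputs, they are limit networks. A variable with values in $[0,B]$ can be approximated in $L^2$ by limit networks with $0\le u_j\le B$.

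Suppose Theorem 3.6 fails for some $k$ and $\delta$. For each $j$, choose $d_j$ and $f_j$ for which no member of $\mathcal U_{k,j}$ works. Choose a limit network $u$, of some size $M$, with $\mathbb E|u-\mathbb E[f\mid\mathcal Z_k]|\le\delta/3$.

The variables $f_j-u_j$ are bounded in $L^2$, so their laws converge in $W_1$ to that of $f-u$. Hence for some $j\ge M$, the law of $f_j-u_j$ is within $2\delta/3$ of the law of $E$. By Lemma A.3, the function $u_j\in\mathcal U_{k,j}$ works for $f_j$. This is a contradiction. ∎

### A.4 Proof of Theorem 3.7

Suppose the statement fails for each $M=j$, at a measure $\mu^0_j\in\mathcal P_D$ with density $w_j^0$. The entropy bound makes these densities uniformly integrable. In the limit space, $v=\mathbb E[w^0\mid\mathcal Z_k]$ satisfies $\mathbb Ev=1$ and $\mathbb E[v\ln v]\le D$.

*Choosing the center.* Let $f$ be any limit of 1-Lipschitz functions with mean zero. Then $\mathbb Ef^2\le1$ and $\mathbb Ee^{f^2/4}\le\sqrt2$. By (1), $\mathbb E[f^2v]\le4D+2$. For any $B$ and any bounded $u$, Cauchy–Schwarz gives
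$$\mathbb E\big[|f|\,|v-u|\big]\le\sqrt{(4D+2)\,\mathbb E(v-B)_+}+\|\min(v,B)-u\|_2 .$$
Given $\eta\in(0,1/2)$, choose $B$ and then a limit network with $0\le u_j\le B$ so that both this bound and $\mathbb E|v-u|$ are at most $\eta$.

Let $\nu_j$ have density $u_j/\mathbb Eu_j$ when $\mathbb Eu_j\ge1/2$, and density 1 otherwise. The limit density is $v'=u/\mathbb Eu$. For $\eta$ small enough, uniformly in $f$,
$$\mathbb E\big[|f|\,|v-v'|\big]\le\eta+\big(\sqrt{4D+2}+\eta\big)\frac{\eta}{1-\eta}\le\frac\delta2 .$$

*The contradiction.* Since $\nu_j$ fails, there are $\mu_j\in\mathcal P_D$ with $\|\mu_j-\mu_j^0\|_{k,j}\le1/j$, and 1-Lipschitz $f_j$ with Gaussian mean zero, such that
$$\int f_j\,d(\mu_j-\nu_j)>\sigma\sqrt{2D}+\delta.$$
Let $w_j$ be the density of $\mu_j$. Then $\mathbb Ew=1$ and $\mathbb E[w\ln w]\le D$. Moreover, $\mathbb E[(w-w^0)u']=0$ for every limit network $u'$. Approximating indicators by networks with values in $[0,1]$ gives $\mathbb E[w\mid\mathcal Z_k]=v$.

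The products $f_jw_j$ are uniformly integrable, because Lemma A.5 gives
$$\mathbb E\big[|f_j|w_j\mathbf 1_S\big]^2\le(4D+2)\,\mathbb E[w_j\mathbf 1_S]$$
for every event $S$. Also $\mathbb E[fv]=\mathbb E\big[\mathbb E[f\mid\mathcal Z_k]\,w\big]$, where integrability follows from $\mathbb E[|f|v]<\infty$. With $E$ as in Lemma A.3, we obtain
$$\sigma\sqrt{2D}+\delta\le\mathbb E[f(w-v')]\le\mathbb E[f(w-v)]+\frac\delta2=\mathbb E[Ew]+\frac\delta2 .$$
However, (1) and Lemma A.3 give $\mathbb E[Ew]\le\inf_{\lambda>0}(D/\lambda+\lambda\sigma^2/2)=\sigma\sqrt{2D}$. This is a contradiction.

For the last sentence of the theorem, run the same argument with $w_j^0=u_j=1$. ∎

### A.5 Auxiliary Bounds

*The formula for $m(D)$.* By (1), the supremum in Definition 3.1 is at most the infimum. For $D>0$, equality is attained by $\nu\propto e^{\lambda_D|t|}\gamma_1$, with $\lambda_D$ chosen so that $\mathrm{KL}(\nu\|\gamma_1)=D$. Such a value exists because this divergence increases continuously from 0 to infinity in $\lambda$. For $D=0$, let $\lambda\to0$.

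The next lemma is classical. The proof is Maurey's Brownian argument (see Pisier, 1986).

**Lemma A.4.** *If $\phi:\mathbb R^M\to\mathbb R$ is $s$-Lipschitz, $Z\sim\gamma_M$, and $\psi$ is convex, then $\mathbb E\psi(\phi(Z)-\mathbb E\phi(Z))\le\mathbb E\psi(s\xi)$.*

*Proof.* Write $Z$ as Brownian motion at time one. The Doob martingale of $\phi(Z)$ has an Itô integrand of norm at most $s$. By the Dambis–Dubins–Schwarz theorem, $\phi(Z)-\mathbb E\phi(Z)$ is a real Brownian motion at a stopping time bounded by $s^2$. Optional stopping and Jensen's inequality finish the proof. ∎

**Lemma A.5.** *Let $P_g$ be a 1-Lipschitz image of $\gamma_d$, and let $\mathrm{KL}(P\|P_g)\le D$. If $f$ is 1-Lipschitz and $\mathbb E_{P_g}f=0$, then*
$$\mathbb E_Pf^2\le4D+2,\qquad\mathbb E_Pf\le\sqrt{2D},\qquad\mathbb E_P|f|\le m(D).$$

*Proof.* Apply (1) to $f^2/4$, $\lambda f$ and $\lambda|f|$. Bound the exponential moments by Lemma A.4, and optimize $\lambda$. ∎

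**Lemma A.6.** *For all $k,M,D$ and $\eta>0$ there is $C$ such that, for every $d$, the class $\mathcal U_{k,M}$ has a subset of size at most $e^{Cd^k}$ with the following property. For each $u\in\mathcal U_{k,M}$, some $u'$ in the subset satisfies $\sup_{\mu\in\mathcal P_D}\int|u-u'|\,d\mu\le\eta$.*

*Proof.* Polynomials of degree at most $k$ form a space of dimension at most $(d+1)^k$. Its $L^2$ unit ball has an $\epsilon$-net of size at most $(3/\epsilon)^{(d+1)^k}$. Replacing all $p_i$ by net elements costs at most $M^{3/2}\epsilon$ in $L^1(\gamma_d)$.

The vector $(p_1,\dots,p_M)$ leaves the ball of radius $t$ with probability at most $M/t^2$. On that ball, the admissible functions $\varphi$ have finite uniform nets whose sizes do not depend on $d$. This gives $L^1(\gamma_d)$ nets of size $e^{O(d^k)}$ at any fixed accuracy.

Finally, $e^{\lambda t}\le1+te^{2\lambda M}/(2M)$ on $[0,2M]$. By (1),
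$$\int|u-u'|\,d\mu\le\frac D\lambda+\frac{e^{2\lambda M}}{2\lambda M}\int|u-u'|\,d\gamma_d .$$
Choose $\lambda$ large, and then choose the accuracy of the net small. ∎
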